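# Bregman Variance Reduction by Centering: A Short Proof for Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breg-SVRG, due to Shi, Zhang & Yu (2017), solves finite-sum saddle-point problems at a linear rate in non-Euclidean geometries. In this work we give a short, self-contained proof of that rate. We first move one linear function from the smooth term into the regularizer, which changes no iterate. The basic inequality of *nonsmooth* mirror descent then suffices, with no auxiliary gradient, descent lemma, or variance bound. The proof allows larger step sizes and any epoch length, and it recovers the published inequality, constants included, for all sufficiently small step sizes. We also show that the threshold for "sufficiently small" must depend on the instance unless a prefactor is added to that inequality.

## 1 Introduction

Many learning problems become separable over the data once they are written as a game. This gives the composite saddle-point problem

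$$\min_{x}\max_{y}\ J(x,y):=K(x,y)+M(x,y),\quad\text{where } K=\tfrac1n\textstyle\sum_{k=1}^n\psi_k. \tag{1}$$

Here $K$ is smooth and $M$ is a strongly convex-concave regularizer. For minimization, variance-reduced methods such as SVRG [1, 2] and SAGA [3] exploit the finite sum to converge linearly. Balamurugan and Bach [4] carried them over to (1) in Euclidean norms. Shi, Zhang and Yu [5] then introduced Breg-SVRG, which admits general norms and Bregman divergences, and bounded its function gap at a linear rate.

The analysis in [5] follows the pattern of smooth optimization. It introduces an auxiliary gradient built from the unknown solution and applies the descent lemma to it. The stochastic gradient is a biased estimate of this auxiliary gradient, so both a bias and a variance must be bounded. We know of no other proof of the theorem in its full generality. The closest is that of Nguyen and Vũ [6, Theorem 3.8], which assumes bilinear coupling and uses the descent lemma, a variance bound, and an auxiliary proximal iterate. The Bregman results in [7–9] concern different algorithms.

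Our observation is that the pattern of *nonsmooth* optimization gives a shorter route. Its error term is the squared norm of the stochastic gradient, which ordinarily does not vanish at a regularized solution. It does vanish once the linear part of $K$ at the solution is moved into $M$, and the algorithm is unaffected by this move. Measuring an estimator from the gradient at the solution is familiar in Euclidean analyses [3, 4, 10, 11], where it comes from nonexpansiveness of the proximal map. We combine this idea with the one-step inequality of composite mirror descent [12], and we keep the geometrically weighted summation of [5].

After fixing notation in §2, we give three results: (a) a linear rate for every epoch length (§3); (b) Theorem 1 of [5] as a consequence (§3); and (c) an example showing how the step-size hypothesis of that theorem must be read (§4). The proofs, in Appendices A–C, invoke no outside result.

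## 2 Divergences, Saddle Functions and the Gap

This section describes the setting of [5] and the one elementary lemma that we need.

**Norms.** Points $z=(x,y)$ range over a convex set $C=C_{\mathsf x}\times C_{\mathsf y}$, which carries any constraints. Given a norm on each block, let $\|z\|^2=\|x\|_{\mathsf x}^2+\|y\|_{\mathsf y}^2$, and let $\|\cdot\|_*$ be the dual norm.

**Saddle functions.** A function $\phi$ on $C$ is *saddle* if it is convex in $x$ and concave in $y$. If it is differentiable, its signed gradient is $\mathsf G_\phi=[\partial_x\phi;-\partial_y\phi]$. It is *$L$-smooth* if $\|\mathsf G_\phi(z)-\mathsf G_\phi(z')\|_*\le L\|z-z'\|$ for all $z,z'$. The sign change does not affect the dual norm. We abbreviate $\mathsf G_k=\mathsf G_{\psi_k}$ and $\mathsf G=\mathsf G_K$.

**Bregman divergence.** Given convex functions $\psi_{\mathsf x}$ and $\psi_{\mathsf y}$, put $h(z)=\psi_{\mathsf x}(x)+\psi_{\mathsf y}(y)$ and

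$$\Delta(z',z)=h(z')-h(z)-\langle\nabla h(z),z'-z\rangle=\Delta_{\mathsf x}(x',x)+\Delta_{\mathsf y}(y',y).$$

The following fact about minimizers is standard [13, 14]; we prove it in Appendix A.

**Lemma 1.** *Let $\mu\geq0$ and let $F-\mu h$ be convex on $C$. If $p$ minimizes $F$ over $C$ and $h$ is differentiable at $p$, then $F(z)\ge F(p)+\mu\Delta(z,p)$ for all $z\in C$.*

**Gap.** Let $z^*=(x^*,y^*)$ be a saddle point of $J$. Progress is measured by

$$\epsilon(z)=J(x,y^*)-J(x^*,y).$$

This function is convex and nonnegative, and it vanishes at $z^*$.

## 3 Linear Rate of Breg-SVRG

In this section we recall the algorithm and state its guarantees. The hypothesis is that of [5].

**Assumption 1.** *Every $\psi_k$ is saddle and $L$-smooth, with $L>0$. The function $M(x,y)-\psi_{\mathsf x}(x)+\psi_{\mathsf y}(y)$ is saddle. The divergence satisfies $\Delta(z',z)\ge\frac12\|z'-z\|^2$.*

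As in [5], it is understood that $z^*$ and the proximal iterates exist, and that the divergences based at these points are defined. Under Assumption 1 the function $\epsilon-h$ is convex, so Lemma 1 gives

$$\epsilon(z)\ge\tfrac12\|z-z^*\|^2. \tag{2}$$

Fix a step size $\eta>0$ and an epoch length $m\ge1$, and write

$$\rho=1+\eta,\qquad Z=\textstyle\sum_{t=0}^{m-1}\rho^t=(\rho^m-1)/\eta.$$

**Algorithm 1: Breg-SVRG [5].** Start from $z^0=\tilde z^0$. In epoch $s=1,2,\dots$:

1. Set $z_0=z^{s-1}$ and take the pivot $\tilde z=\tilde z^{s-1}$.
2. For $t=0,\dots,m-1$, draw a fresh uniform index $\xi\in\{1,\dots,n\}$ and compute
$$v_t=[v_x;-v_y]=\mathsf G_\xi(z_t)-\mathsf G_\xi(\tilde z)+\mathsf G(\tilde z), \tag{3}$$
$$z_{t+1}=\arg\min_x\max_y\ \eta\langle v_x,x\rangle+\eta\langle v_y,y\rangle+\eta M(x,y)+\Delta_{\mathsf x}(x,x_t)-\Delta_{\mathsf y}(y,y_t). \tag{4}$$
3. Set $z^s=z_m$ and $\tilde z^s=Z^{-1}\sum_{t=0}^{m-1}\rho^tz_{t+1}$.

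All expectations are conditional on the starting point. We put $\Delta_0=\Delta(z^*,z^0)$ and $\epsilon_0=\epsilon(z^0)$. Our main estimate is the following (proof in Appendix B).

**Theorem 1.** *Suppose that Assumption 1 holds and $5\eta(2+\eta)L^2<1$. Let $m\geq1$ be arbitrary, and put*

$$a=5\eta^2L^2,\qquad \kappa=\eta-a\rho,\qquad \lambda=\min\{\rho^m,\kappa/a\}>1.$$

*Then, for all $s\ge1$,*

$$\mathbb E\,\epsilon(\tilde z^s)\le\frac{\lambda^{1-s}}{\kappa Z}\,\big[\Delta_0+a(Z+1)\epsilon_0\big]. \tag{5}$$

For example, let $L\ge1$, $\eta=1/(20L^2)$ and $m=\lceil\log2/\log\rho\rceil=\Theta(L^2)$. Then (5) gives $\mathbb E\epsilon(\tilde z^s)\le3\cdot2^{-s}(\Delta_0+\epsilon_0)$. Accuracy $\delta$ therefore costs $O(L^2\log\frac1\delta)$ proximal updates.

The parameters used in [5] are

$$c=\frac{18\eta^2L^2}{1-\eta L},\qquad \gamma=\frac{\eta}{c}-\rho=\frac{1-\eta L}{18\eta L^2}-\eta-1,\qquad m=\Big\lceil\frac{\log\gamma}{\log\rho}\Big\rceil. \tag{6}$$

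The requirement $m\ge1$ means $\gamma>1$, which forces $\eta<1/(36L^2)$. Substituting (6) into Theorem 1 yields the published result.

**Theorem 2** (Theorem 1 of [5]). *Suppose that Assumption 1 holds, and use the parameters (6). For all sufficiently small $\eta>0$ and all $s\ge1$,*

$$\mathbb E\,\epsilon(\tilde z^s)\le(1+\eta)^{-ms}\big[\Delta_0+c(Z+1)\epsilon_0\big]. \tag{7}$$

*More precisely, let $\eta\le2$ be such that $m\ge1$, and put $\theta=18\eta(2+\eta)L^2/(1-\eta L)$. Then $0<\theta<1$ and*

$$\mathbb E\,\epsilon(\tilde z^s)\le\frac{(1+\eta)^{-ms}}{1-\theta}\Big[\Delta_0+\frac c3(Z+1)\epsilon_0\Big]. \tag{8}$$

*If in addition $\theta(3\Delta_0+5\epsilon_0)\le2\epsilon_0$, then (7) holds.*

The condition $\eta\le2$ already follows from $m\ge1$ when $L\ge1/12$. For $L\geq 1$ and the step size $\eta=1/(45L^2)$ suggested in [5], the prefactor $1/(1-\theta)$ is below $6$.

**Discussions.** After centering we have $\mathsf G(z^*)=0$. The triangle inequality then gives, for *every* draw of $\xi$,

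$$\|v_t\|_*\le L\|z_t-z^*\|+2L\|\tilde z-z^*\|.$$

Apart from unbiasedness, this is all that we use about the estimator. Four parts of the proof in [5] are no longer needed: (a) the auxiliary gradient and its bias estimate [5, (73)–(74)]; (b) the descent lemma in each block [5, (71)]; (c) the variance bound for general norms [5, (75)]; and (d) the divergence of a saddle function with its Pythagorean theorem, since ordinary minimization is enough. The nonsmooth inequality does evaluate $K$ and $M$ at different iterates. One term in the potential absorbs this offset, so the bound is still on the full gap at the original pivot.

**Non-uniform sampling.** Suppose that $\xi$ is drawn with probabilities $\pi_k>0$, that $\mathsf G_\xi$ in (3) is replaced by $\mathsf G_\xi/(n\pi_\xi)$, and that this random map is $\bar L$-Lipschitz in mean square. Then $\mathsf G$ is $\bar L$-Lipschitz by Jensen's inequality. Minkowski's inequality gives the display above for $(\mathbb E_\xi\|v_t\|_*^2)^{1/2}$, with $\bar L$ in place of $L$. Both theorems follow with $\bar L$ by the same proof, which covers [5, Theorem 3].

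## 4 How Small Must the Step Size Be?

The threshold for (7) in Theorem 2 involves the ratio $\Delta_0/\epsilon_0$. For the squared Euclidean distance, (2) bounds this ratio by one, so $\theta\le1/4$ is enough. For an asymmetric divergence the ratio can be large. One might nevertheless read [5] as asserting (7) for *every* $\eta$ with $m\ge1$. That reading is false, and no threshold depending only on $L$ repairs it (proof in Appendix C).

**Proposition 3.** *For every $L\ge1$ and every $\eta>0$ with $m\ge1$ in (6), there are a problem on $\mathbb R\times\mathbb R$ satisfying Assumption 1 and a starting point for which (7) fails at $s=1$.*

The discrepancy does not affect the complexity claimed in [5]. The potential in [5, (63)–(64)] gives the pivot's gap the weight $cZ$, and this weight is dropped in the statement. The rounding of $m$ is also ignored. With both restored, that argument yields

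$$\mathbb E\,\epsilon(\tilde z^s)\le\frac{\gamma^{-s}}{cZ}\big[\Delta_0+c(Z+1)\epsilon_0\big], \tag{9}$$

which is the form that [6] states in the bilinear case. Theorem 1 also implies (9) for every $\eta$ with $m\ge1$, with no further condition (Appendix B.2).

## 5 Conclusions and Future Work

We have derived the linear rate of Breg-SVRG from the nonsmooth mirror descent inequality, applied after a linear shift that leaves the algorithm unchanged. The shift is available for any estimator that commutes with adding a constant vector to all component gradients. It would be interesting to see whether it also shortens the analysis of Bregman methods with gradient tables or extrapolation.

## A Proof for Section 2

*Proof of Lemma 1.* Let $f=F-\mu h$ and $p_\tau=p+\tau(z-p)$ for $0<\tau\le1$. Since $p$ is a minimizer and $f$ is convex,

$$0\le\frac{F(p_\tau)-F(p)}{\tau}\le f(z)-f(p)+\mu\,\frac{h(p_\tau)-h(p)}{\tau}.$$

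As $\tau\downarrow0$, the right side tends to $F(z)-F(p)-\mu\Delta(z,p)$. □

## B Proofs of the Rates in Section 3

### B.1 Proof of Theorem 1

**Centering.** Subtract the linear function $\langle\nabla K(z^*),\cdot\rangle$ from every $\psi_k$ and add it to $M$. This preserves $J$, Assumption 1, and the objective in (4), and hence every iterate. We may therefore assume $\mathsf G(z^*)=0$. Then (3) gives

$$\|v_t\|_*\le L\|z_t-\tilde z\|+L\|\tilde z-z^*\|\le L\|z_t-z^*\|+2L\|\tilde z-z^*\|.$$

By Cauchy–Schwarz and (2),

$$\tfrac{\eta^2}{2}\|v_t\|_*^2\le a\,\epsilon(z_t)+a\,\epsilon(\tilde z). \tag{10}$$

Let $g(z)=K(x,y^*)-K(x^*,y)$ be the contribution of $K$ to the gap. Then

$$0\le g(z)\le\langle\mathsf G(z),z-z^*\rangle\le L\|z-z^*\|^2. \tag{11}$$

The first inequality holds because $g$ is convex, with value and gradient zero at $z^*$. The second is the sum of the tangent inequalities for the convex functions $K(\cdot,y)$ and $-K(x,\cdot)$ at $z$. The third uses $\mathsf G(z^*)=0$.

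**One step.** By (4), the point $z_{t+1}$ minimizes

$$F(z)=\eta\langle v_t,z\rangle+\eta\big[M(x,y_{t+1})-M(x_{t+1},y)\big]+\Delta(z,z_t),$$

and $F-\rho h$ is convex. At $z=z^*$ the bracket equals $g(z_{t+1})-\epsilon(z_{t+1})$, and at $z=z_{t+1}$ it is zero. Lemma 1 thus gives

$$\begin{aligned}\rho\Delta(z^*,z_{t+1})+\eta\epsilon(z_{t+1})-\eta g(z_{t+1})&\le\Delta(z^*,z_t)+\eta\langle v_t,z^*-z_{t+1}\rangle-\Delta(z_{t+1},z_t)\\&\le\Delta(z^*,z_t)-\eta\langle v_t,z_t-z^*\rangle+\tfrac{\eta^2}{2}\|v_t\|_*^2,\end{aligned} \tag{12}$$

where the last line uses $\Delta(z_{t+1},z_t)\ge\frac12\|z_{t+1}-z_t\|^2$ and Young's inequality. Define

$$D(z)=\Delta(z^*,z)-\eta g(z)+a\,\epsilon(z).$$

The step-size condition implies $2\eta L<1$, so $D\ge0$ by (11). Since $\mathbb E_\xi v_t=\mathsf G(z_t)$, the bounds (10) and (11) show that the right side of (12) has conditional mean at most $D(z_t)+a\epsilon(\tilde z)$. The left side equals $(\rho D+\kappa\epsilon+\eta^2g)(z_{t+1})$, and $g\ge0$. Hence

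$$\rho\,\mathbb ED(z_{t+1})+\kappa\,\mathbb E\epsilon(z_{t+1})\le\mathbb ED(z_t)+a\,\mathbb E\epsilon(\tilde z). \tag{13}$$

**One epoch.** Put $\Phi_s=\mathbb E[D(z^s)+aZ\epsilon(\tilde z^s)]$. Multiply (13) by $\rho^t$ and sum over $t=0,\dots,m-1$. The terms in $D$ telescope, and convexity of $\epsilon$ gives

$$\rho^m\,\mathbb ED(z^s)+\kappa Z\,\mathbb E\epsilon(\tilde z^s)\le\Phi_{s-1}.$$

The left side is at least $\lambda\Phi_s$, and also at least $\kappa Z\,\mathbb E\epsilon(\tilde z^s)$. Therefore

$$\kappa Z\,\mathbb E\epsilon(\tilde z^s)\le\Phi_{s-1}\le\lambda^{1-s}\Phi_0\le\lambda^{1-s}\big[\Delta_0+a(Z+1)\epsilon_0\big].\qquad\square$$

### B.2 Proof of Theorem 2

It remains to compare constants. If $m\ge1$ in (6), then

$$1<\gamma\le\rho^m<\rho\gamma,\qquad c\ge3a,\qquad\kappa\ge\eta-c\rho=c\gamma.$$

Thus $\kappa/a\ge3\gamma>1$. The inequality $\kappa>a$ is the step-size condition of Theorem 1, so (5) applies with $\lambda\ge\gamma$. This already gives (9).

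If $\eta\le2$, then $3\gamma\ge\rho\gamma>\rho^m$, so $\lambda=\rho^m$. Moreover $1-\theta=c(\gamma-1)/\eta>0$, and

$$\frac{\kappa Z}{\rho^m}=\frac\kappa\eta(1-\rho^{-m})\ge\frac{c\gamma}\eta\Big(1-\frac1\gamma\Big)=1-\theta.$$

Substituting into (5) proves (8).

Finally, assume $\theta(3\Delta_0+5\epsilon_0)\le2\epsilon_0$. If $\epsilon_0=0$, then $z^0=z^*$ by (2), and (7) and (8) coincide. Otherwise $\theta\le2/5$. Put $B=c(Z+1)\epsilon_0$. Since $cZ\ge c(\gamma-1)/\eta=1-\theta$,

$$\theta\Delta_0\le\big(\tfrac23-\tfrac53\theta\big)\epsilon_0\le\big(\tfrac23-\theta\big)(1-\theta)\epsilon_0\le\big(\tfrac23-\theta\big)B.$$

This rearranges to $\Delta_0+B/3\le(1-\theta)(\Delta_0+B)$, so (8) implies (7). As $\eta\downarrow0$ we have $\gamma\to\infty$ and $\theta\to0$, so all the conditions hold for sufficiently small $\eta$. □

## C Counterexample for Section 4

*Proof of Proposition 3.* Take $n=1$ and $C=\mathbb R^2$, with the absolute value as both norms, and let

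$$K=-\tfrac L2y^2,\qquad\psi_{\mathsf y}=\tfrac12y^2,\qquad M=\psi_{\mathsf x}-\psi_{\mathsf y}.$$

For a large number $N$, let $\psi_{\mathsf x}(0)=0$ and let $\psi_{\mathsf x}'$ interpolate linearly between the points

$$(0,0),\qquad(1/N,\ N),\qquad(1,\ N+1),\qquad\big(1+1/N,\ \rho^m(N+1)\big),$$

with slope $1$ outside this range. For large $N$ all slopes are at least $1$. Hence Assumption 1 holds, and $z^*=0$.

Start at $z^0=(1+1/N,0)$. The update (4) keeps $y_t=0$ and gives $\psi_{\mathsf x}'(x_{t+1})=\psi_{\mathsf x}'(x_t)/\rho$. Thus $x_t\ge1$ for all $t\le m$. As $N\to\infty$,

$$\epsilon(\tilde z^1)\ge\psi_{\mathsf x}(1)=N+O(1),\qquad\epsilon_0=\psi_{\mathsf x}(x_0)=N+O(1),$$

$$\Delta_0=x_0\psi_{\mathsf x}'(x_0)-\psi_{\mathsf x}(x_0)=(\rho^m-1)N+O(1).$$

If (7) held at $s=1$ for arbitrarily large $N$, we would obtain $c(Z+1)\ge1$. However, $\rho^m<\rho\gamma=\rho\eta/c-\rho^2$ gives

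$$c(Z+1)=\frac c\eta(\rho^m-1+\eta)<\rho-\frac{2c}\eta\le1+\eta-36\eta L^2<1.\qquad\square$$
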